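# Spectral Gaps and the Convergence Exponent of Online Variational Tensor Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

TensorUCB estimates activation probabilities on a social network with a one-pass mean-field recursion. We ask how fast this recursion learns when marketing rounds are independent and identically distributed. The answer is governed by a spectral gap $\gamma$. Whenever the recursion converges to a regular (nondegenerate) decomposition of the true model and $\gamma<1/2$, its error after $t$ rounds is almost surely of exact order $t^{-\gamma}$, while its confidence width is of order $t^{-1/2}$. For positive rank-one models with one-hot features, we also prove convergence from every positive initialization. This holds almost surely with two modes, and with more modes its probability tends to one as the weight of the prior grows. With two modes, $\gamma$ is exactly the spectral gap of a weighted source–target graph. With Laplacian eigenmap features and homogeneous users, it is the gap of the social graph itself. Finally, for every $k\ge2$ we give networks that need no exploration, on which two-mode TensorUCB with a fixed prior has worst-case regret $\Omega(T^{k/(k+1)})$ for every value of its exploration constant.

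## 1 Introduction

An advertiser who seeds a social network needs to know how likely each user is to persuade each follower. Idé et al. [1] model this *activation probability* by low-rank tensor regression on the features of the source user, the target user and the product. Their algorithm, TensorUCB, is cheap for two reasons. It is *mean-field*: it stores one covariance matrix per factor and none between factors. It is also *one-pass*: each sample is summarized using the current factors and then discarded.

In Gaussian linear regression, neither economy alone changes the estimate. A one-pass update with the full covariance is exact, and the batch mean-field solution has the exact posterior mean. Used together, however, they make each factor remember the past errors of the others. This raises a question: **does the recursion forget those errors, and how does its speed depend on the social network?**

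We show that the network determines the *exponent* of the learning curve. Informally, $t$ rounds let errors diffuse along the graph for a time of only $\ln t$. A mode with eigenvalue $\gamma$ then shrinks by $e^{-\gamma\ln t}=t^{-\gamma}$. For independent and identically distributed (i.i.d.) rounds, we prove the following.

- **Exact rate (Theorem 1).** For any rank and order, suppose the recursion converges to a regular decomposition with gap $\gamma<1/2$. Then $t^\gamma$ times the error has a limit, and this limit is almost surely nonzero.
- **Role of the graph (Proposition 2).** With one-hot user features, $\gamma$ is at most the gap of a weighted source–target graph. For homogeneous users, the Laplacian eigenmap features adopted in [1] make $\gamma$ equal to the gap of the social graph.
- **Global convergence (Theorem 3).** Regular positive rank-one models with one-hot features need no warm start. Convergence is almost sure with two modes. With more modes it holds with high probability under a heavy prior.
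- **Regret (Theorem 5).** On explicit networks where counting successes gives regret $O(\sqrt T)$, two-mode TensorUCB has worst-case regret of order $T^{1-\gamma}$. Tuning the exploration constant does not help.

The effect is large. At $\gamma=0.05$, halving the error asymptotically takes about a million times as many rounds. At the usual rate it takes four times as many.

## 2 Related work

**Online factorization and approximate posteriors.** Online matrix and tensor factorization methods converge to stationary points under compactness constraints [2, 3]. Streaming variational Bayes is described in [4], and Lee et al. [5] prove frequentist guarantees for a one-pass update that keeps the full precision matrix. Odgers et al. [6] compare batch mean-field and exact predictive variances. Phan et al. [7] show that approximate inference can ruin Thompson sampling. The $\tilde O(\sqrt T)$ regret bound of [1] takes the approximate predictive distribution as given, and that paper leaves the effect of the approximation open. We know of no earlier convergence theorem for its recursion.

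**Stochastic approximation.** The threshold $1/2$ for steps of size $1/t$, and convergence at scale $t^{-\gamma}$ below it, are classical; see [8, 9]. We do not claim them as new. Such limit theorems presuppose convergence, and a limit that may vanish gives no lower bound. We settle both points for this recursion. To exclude a zero limit, we combine Poincaré's normal-form construction with a zero–one argument in the style of Pemantle [10].

**Estimation on graphs.** Ma et al. [11] prove convergence of batch gradient descent for positive rank-one matrix completion. Our use of extreme ratios to the true factors has a precedent there. Here the data are noisy and the step sizes depend on the entire trajectory. Spectral gaps also appear in the analysis of Elo ratings [12], where they enter the error bounds as multiplicative factors.

## 3 Problem setting

### 3.1 Data model

A *context* is a tensor $X=\phi_1\circ\cdots\circ\phi_D$ with $D\ge2$ and bounded feature vectors. The rank-$R$ model and its block gradients are
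$$f_w(X)=\sum_{r=1}^R\prod_{l=1}^D\phi_l^\top w^{l,r},\qquad \psi^{l,r}=\nabla_{w^{l,r}}f_w(X).$$
We write $\psi$ for the concatenation of the block gradients.

Rounds are i.i.d., and each is an ordered list of a bounded number of contexts. This covers fixed seed sets, random seed sets and random products. Given the contexts, the responses $y\in\{0,1\}$ are independent with means $p(X)=f_{w^*}(X)\in[p_0,1-p_0]$, where $p_0>0$. Put
$$\langle g\rangle=\mathbb E\sum_{X\text{ in a round}}g(X),\qquad L(w)=\langle(f_w-p)^2\rangle .$$

### 3.2 The online recursion

The state consists of the means $w^{l,r}$ and the scaled precisions $A^{l,r}=\sigma^2(\Sigma^{l,r})^{-1}$, which start at $\sigma^2I$. Thus $\sigma^2$ is the weight of the prior. Let $A$ be the block-diagonal matrix with blocks $A^{l,r}$.

Given a sample $(X,y)$, start from $u=w$ and minimize
$$J(u)=(u-w)^\top A(u-w)+(y-f_u(X))^2 \tag{1}$$
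over one block at a time. Perform one or more full sweeps in a fixed order. Then set $w\leftarrow u$ and
$$A^{l,r}\leftarrow A^{l,r}+\psi^{l,r}(\psi^{l,r})^\top,$$
using the gradient from the last update of that block.

These are the online equations of [1, Sec. 4.3], with each sample counted once and the prior centered at the initial means. The number of sweeps may depend on the data seen so far. We write $(w_t,A_t)$ for the state after round $t$. The exploration bonus is
$$\mathrm{UCB}_t(X)=c\,\sigma\sum_{l,r}\sqrt{(\psi^{l,r})^\top(A_t^{l,r})^{-1}\psi^{l,r}}.$$

### 3.3 The mean-field gap

A *rescaling* maps $(w^{l,r},A^{l,r})$ to $(s_{l,r}w^{l,r},\,s_{l,r}^{-2}A^{l,r})$, where $\prod_ls_{l,r}=1$ for each $r$. Rescalings commute with the recursion and preserve both predictions and bonuses.

Let $F=\langle\psi\psi^\top\rangle$, evaluated at $w^*$, and let $B$ be its block-diagonal part. We call $w^*$ **regular** if $B\succ0$ and $\ker F$ consists only of the $R(D-1)$ rescaling directions. Its **mean-field gap** is
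$$\gamma=\text{the smallest nonzero eigenvalue of }B^{-1}F .$$

Let $\mathcal C$ be the event that suitable rescalings of $(w_t,A_t/t)$ converge to $(w^*,B)$. By the law of large numbers, $\mathcal C$ occurs whenever the iterates, including intermediate ones, converge to a rescaling of $w^*$.

## 4 Rate of convergence

### 4.1 The exact exponent

**Theorem 1.** *Let $w^*$ be regular.*

*(a) For each $\delta>0$, if $t$ is large enough and $(w_t,A_t/t)$ is close enough to $(w^*,B)$, then $\mathcal C$ has conditional probability at least $1-\delta$.*

*(b) If $\gamma\ge1/2$, then almost surely on $\mathcal C$, $L(w_t)=O(t^{-1+\varepsilon})$ for every $\varepsilon>0$.*

*(c) If $\gamma<1/2$, then almost surely on $\mathcal C$ there is a vector $\zeta\ne0$ with $F\zeta=\gamma B\zeta$ such that, for every context $X$,*
$$t^{\gamma}\big(f_{w_t}(X)-p(X)\big)\to\psi(X;w^*)^\top\zeta .$$
*Moreover, $t^{2\gamma}L(w_t)\to\zeta^\top F\zeta\in(0,\infty)$.*

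The proof is in Appendix A. Part (c) applies even when the recursion starts at $w^*$, because the response noise alone excites the slow mode.

### 4.2 Dependence on the social graph

For a weighted graph, let $0=\lambda_1\le\lambda_2\le\cdots\le\lambda_{\max}$ be the eigenvalues of its random-walk Laplacian.

**Proposition 2.**

*(a) Suppose the first two modes are one-hot encodings of source and target types, with at least three types in total. Let $w^*$ be regular, and let $f_r$ be one of its rank-one terms whose user factors have no zero entries. Give the bipartite type graph the weights*
$$\omega_{ij}=\langle f_r^2\,\mathbf 1\{\text{source type }i,\ \text{target type }j\}\rangle .$$
*Then $\gamma\le\lambda_2$, with equality when $R=1$ and $D=2$.*

*(b) Let $R=1$ and $D=3$. Suppose the social graph is undirected, connected and not bipartite, and that all directed edges are sampled equally often. Let the product vector $z$ be independent of the edges, with $\mathbb Ezz^\top\succ0$. Let the users be homogeneous, meaning that $p$ depends on $z$ alone. Suppose both user modes use the same $d\ge2$ linearly independent features, whose span contains the constants. Then $w^*$ is regular and*
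$$\gamma\ge\min(\lambda_2,\,2-\lambda_{\max}).$$
*If the features are the first $d$ Laplacian eigenvectors and $\lambda_d\le1$, then $\gamma=\lambda_2$.*

The proof is in Appendix B. A set of conductance $\varphi$ forces $\lambda_2\le2\varphi$. So in (a), or with the eigenmap in (b), one community of conductance below $1/4$ rules out the $t^{-1/2}$ rate.

When $\lambda_2\le2-\lambda_{\max}$, part (b) says that the eigenmap is the *slowest* of these feature choices. It makes the two ends of an edge look alike, and this is the correlation that the mean-field posterior omits. Since $\gamma$ is continuous at regular points, nearly homogeneous users give nearly the same exponent.

## 5 Global convergence

Now let $R=1$ and let every mode be one-hot. A context is then a tuple $e$ with one category per mode. We assume $p_e=\prod_{v\in e}w_v^*$ with all $w_v^*>0$. For $D=2$, regularity means that the type graph is connected.

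**Theorem 3.** *In this model, let $w^*$ be regular, and fix any initial means with positive entries.*

*(a) If $D=2$, then $\mathbb P(\mathcal C)=1$ for every $\sigma>0$.*

*(b) For every $D$, $\mathbb P(\mathcal C)\to1$ as $\sigma\to\infty$.*

The proof is in Appendix C. It uses no projection step and no boundedness assumption, and it covers the all-ones initialization suggested in [1].

For two modes we thus obtain an unconditional law. If the type graph, weighted by sampling frequency times $p_{ij}^2$, has $0<\lambda_2<1/2$, then
$$\lim_{t\to\infty}t^{2\lambda_2}L(w_t)\ \text{ exists and lies in }(0,\infty)\text{ almost surely.}$$

## 6 Regret analysis

On $\mathcal C$ the bonus has order $c\,t^{-1/2}$. It is therefore eventually negligible compared with the error in Theorem 1(c).

**Corollary 4.** *Let $R=1$, let $w^*$ be regular with $\gamma<1/2$, and let $c=c_t=o(t^{1/2-\gamma})$. Almost surely on $\mathcal C$, there is a set of contexts of positive sampling frequency, each of which satisfies*
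$$f_{w_t}(X)+\mathrm{UCB}_t(X)<p(X)\quad\text{for all large }t.$$

A large enough $c$ might restore optimism. The next result shows that it cannot restore $\sqrt T$ regret.

Fix an integer $k\ge2$ and a number $|\Delta|\le1/2$. Users of types 1 and 2 have features $e_1$ and $e_2$. The network $\mathcal G_{k,\Delta}$ consists of four disjoint directed trees.

- A type-1 hub has $6k-3$ followers of type 1 and six of type 2.
- A type-2 hub has $6k$ followers of type 2.
- Two type-1 *candidates* each have three followers of type 1. In each candidate's tree, one follower has a follower of its own. This last user has feature $e_1$ in the first tree and $(1+\Delta)e_2$ in the second.

The true model is $p=\frac12(\mathbf 1^\top\phi_1)(\mathbf 1^\top\phi_2)$. The budget is three seeds, and the reward is the expected independent-cascade spread.

We run TensorUCB with $D=2$, $R=1$, all-ones initial means, the logistic sigmoid as projection, and an exact seed oracle. First-round probabilities are $1/2$. As in [1], feedback comes from the seeds' direct followers, and we process it in a fixed order of types. Let $\mathrm{Reg}_T(\Delta)$ be the total reward lost over $T$ rounds.

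**Theorem 5.** *Fix $k\ge2$ and $\sigma>0$.*

*(a) There is $c_0>0$ such that, for all large $T$ and every exploration constant $c\ge0$,*
$$\sup_{|\Delta|\le1/2}\mathbb E\,\mathrm{Reg}_T(\Delta)\ge c_0\,T^{k/(k+1)} .$$
*In particular, $c$ may be chosen as a function of $T$.*

*(b) For fixed $c$, with the same responses used for all $\Delta$, $\sup_\Delta\mathrm{Reg}_T(\Delta)=O(T^{k/(k+1)})$ almost surely.*

Both edge types that matter for the decision are observed in every round, whichever candidate is chosen. Comparing their empirical success frequencies therefore gives expected regret $O(\sqrt T)$. The proofs for this section are in Appendix D.

## 7 Concluding remarks

Combining a mean-field posterior with one-pass updates turns a spectral gap into a convergence exponent.

The proof also gives a local remedy that needs no extra memory. Multiply $A_t$ by $t/(t+\nu)$ before the next round, with $\nu>0$, and leave the means unchanged. In Appendix A.2 the equilibrium precision then becomes $B/(1+\nu)$, and all eigenvalues are multiplied by $1+\nu$. With this change, Theorem 1 holds with $(1+\nu)\gamma$ as the exponent. Taking $1+\nu\ge1/(2\gamma)$ restores squared error $O(t^{-1+\varepsilon})$.

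Three cases remain open: almost sure global convergence for $D\ge3$, non-regular limits such as those of an over-specified rank, and seed policies that change the distribution of the data.

## References

1. T. Idé, K. Murugesan, D. Bouneffouf, N. Abe. Targeted advertising on social networks using online variational tensor regression. arXiv:2208.10627, 2022.
2. J. Mairal, F. Bach, J. Ponce, G. Sapiro. Online learning for matrix factorization and sparse coding. *JMLR*, 2010.
3. H. Lyu, C. Strohmeier, D. Needell. Online nonnegative CP-dictionary learning for Markovian data. *JMLR*, 2022.
4. T. Broderick, N. Boyd, A. Wibisono, A. Wilson, M. Jordan. Streaming variational Bayes. *NeurIPS*, 2013.
5. J. Lee, J. Choi, D. Kim, M. Chae. Bayesian online learning in the one-pass regime: Frequentist validity and uncertainty quantification. arXiv:2604.27442, 2026.
6. J. Odgers, B. Riegler, S. Swaroop, V. Fortuin. Gaussian mean field variational inference can overestimate predictive variance. arXiv:2606.25745, 2026.
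7. M. Phan, Y. Abbasi-Yadkori, J. Domke. Thompson sampling and approximate inference. *NeurIPS*, 2019.
8. S. Janson. Functional limit theorems for multitype branching processes and generalized Pólya urns. *Stochastic Process. Appl.*, 2004.
9. L.-X. Zhang. Central limit theorems of a recursive stochastic algorithm with applications to adaptive designs. *Ann. Appl. Probab.*, 2016.
10. R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.*, 1990.
11. Y. Ma, A. Olshevsky, V. Saligrama, C. Szepesvári. Gradient descent for sparse rank-one matrix completion for crowd-sourced aggregation of sparsely interacting workers. *ICML*, 2018.
12. S. Olesker-Taylor, L. Zanetti. An analysis of Elo rating systems via Markov chains. *NeurIPS*, 2024.

# Appendix

## A Derivation of the exact rate

### A.1 A stochastic approximation lemma

**Lemma 6.** *Let $x_t$ be adapted to a filtration $(\mathcal F_t)$. Suppose that, whenever $t$ is large and $|x_t|\le\rho$,*
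$$x_{t+1}=x_t+t^{-1}\big(V(x_t)+\xi_{t+1}\big)+O(t^{-2}), \tag{2}$$
*with deterministic constants and bounded martingale differences $\xi_t$. Let $V$ be smooth with $V(0)=0$. Suppose $H=-\nabla V(0)$ has positive real eigenvalues, the smallest being $\gamma_0$.*

*(a) From a sufficiently small $x_t$ at a sufficiently late time, the process tends to $0$ with probability arbitrarily close to one.*

*(b) Almost surely on $\{x_t\to0\}$, $|x_t|=O(t^{-\alpha})$ for every $\alpha<\min(\gamma_0,1/2)$.*

*(c) Suppose $\gamma_0<1/2$ is semisimple. Suppose also that a linear functional $\ell$ satisfies $\ell H=\gamma_0\ell$, and that the conditional variance of $\ell(\xi_{t+1})$ is bounded away from zero when $|x_t|\le\rho$. Then, almost surely on $\{x_t\to0\}$, $t^{\gamma_0}x_t$ converges to some $x_\infty\in\ker(H-\gamma_0)$ with $\ell(x_\infty)\ne0$.*

*Proof.* **Parts (a) and (b).** Fix $0<\alpha<\min(\gamma_0,1/2)$. Choose a Euclidean norm adapted to $H$, and shrink $\rho$, so that $x\cdot V(x)\le-\alpha|x|^2$ for $|x|\le\rho$. In this ball,
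$$\mathbb E\big[|x_{t+1}|^2\mid\mathcal F_t\big]\le(1-2\alpha/t)|x_t|^2+Ct^{-2}.$$
Hence $t^{2\alpha}|x_t|^2+C't^{2\alpha-1}$, stopped on leaving the ball, is a nonnegative supermartingale. It converges, which gives (b) after a union over starting times. By the maximal inequality, the probability of leaving after time $t$ is at most $(|x_t|^2+C'/t)/\rho^2$. This gives (a).

**Existence of the limit.** Write $\gamma=\gamma_0$ and $z_t=t^\gamma x_t$. Then
$$z_{t+1}=\big(I-t^{-1}(H-\gamma)\big)z_t+\epsilon_t,\qquad \epsilon_t=t^{\gamma-1}\big(\xi_{t+1}+O(|x_t|^2+t^{-1})\big).$$
The series $\sum\epsilon_t$ converges. Its martingale part converges because $\gamma<1/2$, and the rest converges by (b) with $2\alpha>\gamma$.

The spectral component of $z_t$ in $\ker(H-\gamma)$ therefore converges. On the complementary invariant subspace, $H-\gamma$ has positive eigenvalues. There $z_t+\sum_{s\ge t}\epsilon_s$ obeys a recursion that contracts by a factor $1-c_1/t$ and is forced by $o(1/t)$, so it tends to zero.

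**The limit is nonzero.** When $\gamma$ is small, the quadratic terms of $V$ can exceed the remaining noise. We first remove them by a change of coordinate.

Fix $0<\alpha<\gamma$ and an integer $M\ge1/\alpha$. There are homogeneous polynomials $\Phi_j$ of degree $j$ such that $\Phi=\ell+\Phi_2+\cdots+\Phi_{M-1}$ satisfies
$$\nabla\Phi\cdot V=-\gamma\Phi+O(|x|^M).$$
Indeed, at degree $j$ we must make $\nabla\Phi_j\cdot Hx-\gamma\Phi_j$ equal a polynomial determined by the lower degrees. The eigenvalues of this linear operator are sums of $j$ eigenvalues of $H$, minus $\gamma$. They are at least $(j-1)\gamma>0$, so the equation is solvable.

Put $Y_t=t^\gamma\Phi(x_t)$, so that $Y_t\to\ell(x_\infty)$. When $t$ is large and $|x_t|\le t^{-\alpha}$,
$$Y_{t+1}-Y_t=t^{\gamma-1}\eta_{t+1}+O(t^{\gamma-2}),\qquad \eta_{t+1}=\nabla\Phi(x_t)\cdot\xi_{t+1}.$$
At all other times, define $\eta_{t+1}$ to be a fresh random sign. For large $t$, the $\eta_t$ are bounded martingale differences whose conditional variances are bounded away from zero.

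Let $E_s$ be the event that $|x_t|\le t^{-\alpha}$ for all $t\ge s$ and that $Y_t\to0$. For $T\ge s$, put $G_T=\sum_{t\ge T}t^{\gamma-1}\eta_{t+1}$. On $E_s$,
$$|Y_T+G_T|\le CT^{\gamma-1}.$$
Given $\mathcal F_T$, the variable $G_T$ has mean zero and variance at least $c_1T^{2\gamma-1}$. By Burkholder's inequality, its fourth moment is at most $CT^{4\gamma-2}$. Whatever the value of $Y_T$, the fourth moment of $Y_T+G_T$ is thus at most a constant times the square of its second moment. The Paley–Zygmund inequality gives
$$\mathbb P\big(|Y_T+G_T|\ge c_2T^{\gamma-1/2}\mid\mathcal F_T\big)\ge c_3>0 .$$
So $\mathbb P(E_s\mid\mathcal F_T)\le1-c_3$ for all large $T$, and Lévy's zero–one law gives $\mathbb P(E_s)=0$. By (b), the events $E_s$ cover $\{x_t\to0,\ \ell(x_\infty)=0\}$ up to a null set. ∎

### A.2 Proof of Theorem 1

**One round.** Suppose $w$ lies in a fixed bounded set and $A\succeq NI$ with $N$ large. Since $J$ never increases, all inner iterates stay within $O(N^{-1/2})$ of $w$. Just after a block update,
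$$A^{l,r}(u^{l,r}-w^{l,r})=\psi^{l,r}(X;u)\,(y-f_u(X)).$$
So they in fact stay within $O(N^{-1})$. For any number of sweeps, a whole round therefore gives
$$w'=w+A^{-1}\sum_X\psi\,(y-f_w)+O(N^{-2}),\qquad A'^{\,l,r}=A^{l,r}+\sum_X\psi^{l,r}(\psi^{l,r})^\top+O(N^{-1}). \tag{3}$$

**Removing the rescalings.** Define
$$b_{l,r}(w)=(w^{*l,r})^\top B^{l,r}w^{l,r},\qquad s_{l,r}(w)=\Big(\prod_{l'}b_{l',r}(w)\Big)^{1/D}\Big/\,b_{l,r}(w).$$
The number $b_{l,r}(w^*)=\langle f_r^2\rangle$ is positive and does not depend on $l$. Hence $s(w)$ is a smooth choice of rescaling near every rescaling of $w^*$.

Let $(\pi(w_t),S_t)$ be the result of applying $s(w_t)$ to $(w_t,A_t/t)$. This pair is invariant under rescaling. The vector $v_t=\pi(w_t)-w^*$ lies in $\mathcal V$, the $B$-orthogonal complement of $\ker F$. The derivative of $\pi$ at $w^*$ is the $B$-orthogonal projection onto $\mathcal V$.

Set $x_t=(v_t,S_t-B)$, so that $\mathcal C=\{x_t\to0\}$. Where $s$ is undefined, assign $x_t$ a fixed value far from $0$.

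Because the recursion commutes with rescalings, (3) yields (2) with a smooth drift $V$. Its first component is
$$-\,d\pi_w\,S^{-1}\langle\psi\,(f_w-p)\rangle,\qquad w=w^*+v.$$
At $v=0$ the whole drift equals $(0,B-S)$. Therefore
$$H=\begin{pmatrix}B^{-1}F|_{\mathcal V}&0\\ *&I\end{pmatrix},\qquad \gamma_0=\min(\gamma,1).$$
Parts (a) and (b) of the theorem follow from Lemma 6.

If $\gamma<1/2$, then $\gamma$ is a semisimple eigenvalue of $H$, because $B^{-1}F$ is diagonalizable and $\gamma\ne1$. Choose $e\ne0$ with $Fe=\gamma Be$, and put $\ell(x)=e^\top Bv$. Then $\ell H=\gamma\ell$. At $x=0$,
$$\ell(\xi)=\sum_X(e^\top\psi)(y-p),$$
whose variance is at least $p_0^2\,e^\top Fe>0$. By continuity, the variance stays bounded away from zero near $x=0$.

Lemma 6(c) now gives $t^\gamma v_t\to\zeta\ne0$ with $F\zeta=\gamma B\zeta$. Expanding $f_{w^*+v_t}$ to first order proves (c). ∎

## B Derivation of the gap

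*Proof of Proposition 2.* **(a)** Perturb the source and target factors of $f_r$ by $\delta w_i=g_iw_i^*$ and $\delta w_j=-g_jw_j^*$. Then
$$\delta w^\top F\,\delta w=\sum_{i,j}\omega_{ij}(g_i-g_j)^2,\qquad \delta w^\top B\,\delta w=\sum_v\deg(v)\,g_v^2 .$$
For $R=1$ and $D=2$, every perturbation has this form, which proves equality.

In general, take for $g$ a second Laplacian eigenvector. It is orthogonal to the constants. It is also orthogonal to the bipartite sign vector, whose eigenvalue is $2>\lambda_2$. Its degree-weighted sum therefore vanishes on each side of the graph. Hence $\delta w\in\mathcal V$, and $\gamma\le\lambda_2$.

**(b)** Let $U$ be the span of the user features. A perturbation of the three factors changes the prediction, to first order, by
$$\big(g_1(i)+g_2(j)\big)\,p(z)+g_3(z),$$
where $g_1,g_2\in U$ and $g_3$ is linear. By independence, the following three subspaces are orthogonal for both $F$ and $B$.

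- Constant $g_1,g_2$ together with $g_3\propto p$ give the eigenvalues $0,0,3$.
- Functions $g_3$ orthogonal to $p$ give the eigenvalue $1$.
- Mean-zero $g_1,g_2$ give the eigenvalues $1\pm\theta$. Here $\theta$ ranges over the eigenvalues of the random-walk operator compressed to the mean-zero part of $U$.

Every such $\theta$ lies in $[1-\lambda_{\max},\,1-\lambda_2]\subset(-1,1)$. This proves regularity and the lower bound. For the eigenmap, the values of $\theta$ are $1-\lambda_2,\dots,1-\lambda_d$, so $\gamma=\lambda_2$. ∎

## C Derivation of global convergence

In the one-hot model $A$ remains diagonal, with entries $A_v$. Let $E$ be the set of tuples that occur, and let $\mu_e>0$ be the expected count of $e$ per round. Put $\hat p_e=\prod_{v\in e}w_v$. For $E'\subseteq E$, define
$$L^{E'}=\sum_{e\in E'}\mu_e(\hat p_e-p_e)^2,\qquad g_v^{E'}=\sum_{e\in E',\,e\ni v}\mu_e\,\hat p_e(p_e-\hat p_e).$$
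We omit the superscript when $E'=E$.

**Lemma 7.** *If $w>0$ and $\hat p_e\in[1/K,K]$ for all $e\in E'$, then $|g^{E'}|\ge c_K\sqrt{L^{E'}}$, where $c_K>0$ does not depend on $w$.*

*Proof.* The linear system $\sum_{v\in e}u_v=\ln(\hat p_e/p_e)$, $e\in E'$, is solvable. Its least-norm solution satisfies $|u|\le C\sqrt{L^{E'}}$. Also
$$-u\cdot g^{E'}=\sum_{e\in E'}\mu_e\,\hat p_e(\hat p_e-p_e)\ln(\hat p_e/p_e)\ge c_1L^{E'}.$$
Apply the Cauchy–Schwarz inequality. ∎

### C.1 Two modes: proof of Theorem 3(a)

For a sample $(i,j,y)$, write $a=w_i$ and $b=w_j$. An inner update of $a$, given the current inner value $\hat b$, is
$$\hat a=\frac{A_ia+\hat by}{A_i+\hat b^2},\qquad\text{so that}\qquad \frac{\hat a}{a}=1+\frac{\hat q}{1+\hat q}\Big(\frac{y}{a\hat b}-1\Big),\quad \hat q=\frac{\hat b^2}{A_i}. \tag{4}$$
The update of $b$ is symmetric. All values remain positive.

The new product $\hat a\hat b$ is a convex combination of $a\hat b$ and $y$. By induction, if $ab\le y$, then every inner pair satisfies
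$$\hat a\ge a,\qquad\hat b\ge b,\qquad\hat a\hat b\le y. \tag{5}$$
If $ab\ge y$, all three inequalities are reversed.

**Step 1: the gains become small.** Put $N_v=A_vw_v$. Both $N_v$ and $A_v$ are nondecreasing. The inequality
$$\frac{(N+\beta y)^2}{A+\beta^2}\le\frac{N^2}{A}+y^2$$
gives $A_vw_v^2=O(t)$. It also shows that all values, including inner ones, are $O(\sqrt t)$. Hence $N_v=O(t^{3/2})$.

Consider a success ($y=1$) on $(i,j)$. Let $(\tilde a,\tilde b)$ be the inner pair used in the stored statistics.

- If $ab\ge1$, then $\tilde a\tilde b\ge1$. By Cauchy–Schwarz, $\sqrt{A_iA_j}$ increases by at least one.
- If $ab<1$, then (5) gives $(\tilde b/N_i)(\tilde a/N_j)\ge1/(A_iA_j)$. So $N_iN_j$ is multiplied by at least $\big(1+(A_iA_j)^{-1/2}\big)^2$.

Almost surely each edge has $\Omega(t)$ successes by round $t$, while $\ln(N_iN_j)$ grows by only $O(\ln t)$. Whichever case is more frequent, we get $\sqrt{A_iA_j}=\Omega(t/\ln t)$. Therefore
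$$q_i:=\frac{b^2}{A_i}=\frac{A_jb^2}{A_iA_j}=O\Big(\frac{\ln^2t}{t}\Big),$$
and the same holds for $q_j:=a^2/A_j$. For all large $T$, both gains are at most $\bar q=T^{-1}\ln^3T$ throughout rounds $T,\dots,2T$.

**Step 2: a maximum principle.** Set $h_i=\ln(w_i/w_i^*)$ for sources and $h_j=-\ln(w_j/w_j^*)$ for targets. Then $ab/p=e^{h_i-h_j}$. Consider a sample in rounds $T,\dots,2T$, with $T$ large.

*Case $ab\ge p_0/2$.* Induction in (4) shows that all inner ratios are $1+O(\bar q)$. Hence
$$\Delta h_i=q_i\Big(\frac y{ab}-1\Big)+O(\bar q^2),\qquad \Delta h_j=-q_j\Big(\frac y{ab}-1\Big)+O(\bar q^2).$$
Write $y=p+(y-p)$, and use $e^{h_j-h_i}\le2/p_0$. For $v\in\{i,j\}$ this gives
$$\Delta h_v\le C\bar q\,(\max h-h_v)+\nu_v+C\bar q^2, \tag{6}$$
where $\nu_v$ is a martingale difference of size $O(\bar q)$.

*Case $ab<p_0/2$.* Since $J\le1$, every inner product is at most
$$(a+A_i^{-1/2})(b+A_j^{-1/2})\le ab+2\sqrt{\bar q}+(A_iA_j)^{-1/2}\le\tfrac34p_0 .$$
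So after the update, $h_i\le h_j-\ln(4/3)$. Applying (4) and (5) separately for $y=0$ and $y=1$ also gives
$$\Delta h_j\le-q_j\,\frac{y-p}{p}+C\bar q^2 .$$
Thus (6) holds for $j$ in this case as well.

Let $Z_v$ be the running sum, since round $T$, of the terms $\nu_v+C\bar q^2$ in (6). To apply Azuma's inequality, set $\nu_v=0$ whenever a gain exceeds $\bar q$; by Step 1 this eventually changes nothing. The Borel–Cantelli lemma then gives $|Z_v|\le\eta:=T^{-1/3}$ throughout the block, for all large $T$.

Put $\tilde h=h-Z$. Since $C\bar q\le1$, an update obeying (6) raises $\max\tilde h$ by at most $2C\bar q\eta$. In the second case, the update of $i$ leaves $\tilde h_i\le\tilde h_j$, because $2\eta<\ln(4/3)$.

Throughout the block, $\max h$ therefore exceeds its initial value by at most $O(\eta+T\bar q\eta)=O(T^{-1/3}\ln^3T)$. This is summable over dyadic $T$, so $\max h$ is bounded above. Exchanging the two modes shows that $\min h$ is bounded below.

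**Step 3: convergence.** By Step 2, all values, including inner ones, stay in a compact subset of $(0,\infty)$. Hence $A_v\asymp t$.

Fix $K$ and a late starting time. Stop the process when some $w_v$ or $A_v/t$ leaves $[1/K,K]$. Before stopping, (3) and Lemma 7 give
$$\mathbb E[L(w_{t+1})\mid\mathcal F_t]\le(1-c_1/t)\,L(w_t)+Ct^{-2}.$$
The expected loss on the event of not having stopped therefore decays polynomially. So $\sum_t\sqrt{L(w_t)}/t<\infty$ almost surely if the process never stops.

On that event the drift in (3) is summable and the martingale part converges. Thus $w_t$ converges to a positive exact fit, which is a rescaling of $w^*$ by connectedness. A countable union over $K$ and the starting time proves $\mathbb P(\mathcal C)=1$. ∎

### C.2 Any number of modes: proof of Theorem 3(b)

**The limiting equation.** Use the time $\tau=t/\sigma^2$, and put $\alpha_v=A_v/\sigma^2$. Equation (3) is then a noisy Euler scheme, with step $\sigma^{-2}$, for
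$$\dot w_v=\frac{g_v}{\alpha_vw_v},\qquad\dot\alpha_v=\frac{Q_v}{w_v^2},\qquad Q_v=\sum_{e\ni v}\mu_e\hat p_e^2,\qquad\alpha_v(0)=1 .$$
Along this flow, $\alpha_v$ and $\alpha_vw_v$ increase. Moreover,
$$\frac{d}{d\tau}(\alpha_vw_v^2)=Q_v+2g_v\le\sum_e\mu_ep_e^2 .$$
The solution is therefore positive and exists for all time. By Doob's and Gronwall's inequalities, the scheme converges to it in probability on bounded intervals as $\sigma\to\infty$.

It suffices to prove that $\hat p\to p$ along the flow. Indeed, regularity then implies that $w$ converges to $w^*$ up to rescaling. Also $\alpha_vw_v^2/\tau\to\sum_{e\ni v}\mu_ep_e^2$. The normalized state of Appendix A.2 thus tends to zero, and Theorem 1(a) applies at a large fixed $\tau$.

Pass to the time $s=\ln(1+\tau)$, and put $M_v=\alpha_vw_v^2/(1+\tau)$. Then $0<M_v\le C$, and
$$(\ln w_v)'=\frac{g_v}{M_v},\qquad M_v'=Q_v+2g_v-M_v,\qquad L'=-2\sum_v\frac{g_v^2}{M_v}. \tag{7}$$
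In particular, $\hat p$ is bounded and $\int_0^\infty|g|^2\,ds<\infty$.

Suppose $g\to0$ along a sequence of times on which $\hat p$ converges. Applying Lemma 7 to the support of the limit shows that each limiting coordinate is $0$ or $p_e$. By compactness we obtain:

$(*)$ For every $\delta>0$, the set of times at which some $\hat p_e$ is farther than $\delta$ from $\{0,p_e\}$ has finite measure.

**A dichotomy.** We claim that for each $e$, either $\hat p_e\to p_e$ or $\int_s^{s+1}\hat p_e\to0$.

Suppose the integral is at least $\delta\in(0,p_e/2)$ for some very large $s$. Let $s_1\in[s,s+1]$ be the point that splits the integral in half. By the equation for $M_v$, every $v\in e$ satisfies $M_v\ge c_\delta>0$ on $[s_1,s+2]$. Hence $\ln\hat p_e$ varies by $o(1)$ on that interval.

Since $\hat p_e\ge\delta/2$ somewhere on the interval, $(*)$ gives $\hat p_e=p_e+o(1)$ throughout it. The supposition now holds at $s+1$, and induction proves the claim.

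**No tuple is left at zero.** Let $E'=\{e:\hat p_e\to p_e\}$, and suppose $E'\ne E$. Put
$$\epsilon=\max_{e\notin E'}\hat p_e,\qquad L_\infty=\sum_{e\notin E'}\mu_ep_e^2 .$$
The dichotomy gives $\liminf\epsilon=0$, so $L$ decreases to $L_\infty$. It cannot reach this value at a finite time, because the positive vector $w$ would be constant afterwards.

Whenever $\epsilon\le p_0$,
$$0<L-L_\infty\le L^{E'}-c_1\epsilon .$$
Since $L^{E'}\to0$, continuity shows that eventually $\epsilon<p_0$ and $\epsilon\le CL^{E'}$.

Let $S$ be the set of categories occurring in $E'$. For $v\in S$, the quantity $M_v$ is eventually bounded away from zero. By Lemma 7, eventually
$$|g_S|\ge c_2\sqrt{L^{E'}}-C\epsilon\ge c_3\sqrt{L-L_\infty}.$$
Combining this with (7) gives
$$\sum_{v\in S}|(\ln w_v)'|\le C|g_S|\le C'\,\frac{-L'}{\sqrt{L-L_\infty}}.$$
The right side is integrable, as in Łojasiewicz's finite-length argument. So $\ln w_v$ converges for $v\in S$.

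For $v\notin S$, every tuple containing $v$ eventually has $\hat p_e<p_e$. Thus $g_v>0$, and $w_v$ increases. All entries of $w$ are therefore bounded away from zero, which contradicts $\liminf\epsilon=0$. ∎

## D Derivation of the regret bounds

*Proof of Corollary 4.* For $R=1$ we have $\psi^\top w^*=Dp$ and $Fw^*=DBw^*$. Since $\gamma\ne D$,
$$0=\zeta^\top Fw^*=D\,\langle p\,\psi^\top\zeta\rangle .$$
But $p>0$ and $\langle(\psi^\top\zeta)^2\rangle>0$. Hence $\psi^\top\zeta<0$ on a set of positive frequency. At each context in this set, the error is negative and of order $t^{-\gamma}$, while the bonus is $o(t^{-\gamma})$. ∎

*Proof of Theorem 5.* **The data do not depend on the decisions.** All scores are positive, so all estimated probabilities lie in $[1/2,1]$. The estimated spread is then at least $7$ for a hub, between $2.5$ and $5$ for a candidate, and at most $2$ for any other user. Spread is subadditive, and it is additive across trees. The oracle therefore always selects both hubs and one candidate. The true optimum has the same form.

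Every round consequently supplies $6k$ samples of type $(1,1)$, six of type $(1,2)$ and $6k$ of type $(2,2)$, all with mean $1/2$. We may use the same trajectory $(w_t,A_t)$ for every $c$ and $\Delta$.

**The two scores.** The type graph is a path with weights proportional to $k,1,k$. Its gap is the simple eigenvalue $\gamma=1/(k+1)\le1/3$. With $\theta=k/(k+1)$, the eigenvector takes the values $1,\theta,-\theta,-1$ on target 1, source 1, target 2 and source 2.

Let $I_t(j)$ be the prediction plus the bonus for type $(1,j)$. The eigenvector differs on the two targets, so Theorems 1 and 3 give
$$I_t(1)-I_t(2)=Z\,t^{-\gamma}(1+o(1))+c\,\kappa\,t^{-1/2}(1+o(1)). \tag{8}$$
Here $Z\ne0$ almost surely, and
$$\kappa=\sigma\big((6k)^{-1/2}-(6k+6)^{-1/2}\big)>0 .$$
The $o(1)$ terms do not depend on $c$. Also, eventually $1/4\le I_t(j)\le C(1+ct^{-1/2})$.

Predictions and bonuses both scale linearly with a positive multiple of the target feature. The algorithm therefore chooses between the candidates by comparing $I_t(1)$ with $(1+\Delta)I_t(2)$. A wrong choice costs $|\Delta|/4$.

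**Part (b).** A mistake requires $|\Delta|\le|I_t(1)/I_t(2)-1|$. For fixed $c$, this is $O(t^{-\gamma})$ by (8). Summing over $t$ proves the bound.

**Part (a).** Choose $z_0>0$ with $\mathbb P(|Z|\ge z_0)\ge3/4$. For large $T$, with probability at least $1/2$, we have $|Z|\ge z_0$ and the estimates above hold for all $t\ge T/8$, with the $o(1)$ terms below any prescribed constant.

Between $[T/8,T/4]$ and $[T/2,T]$, the ratio of the two leading terms in (8) changes by a factor of at least $2^{1/2-\gamma}\ge2^{1/6}$. So on one of these intervals, one term exceeds the other in absolute value by a fixed factor throughout. On that interval,
$$\Big|\ln\frac{I_t(1)}{I_t(2)}\Big|\ge c_1\,\frac{z_0T^{-\gamma}+cT^{-1/2}}{1+cT^{-1/2}}\ge3c_2T^{-\gamma},$$
where $c_2>0$ depends on neither $c$ nor $T$.

Each such $t<T$ causes a mistake in round $t+1$ on one of the two networks with $\Delta=\pm c_2T^{-\gamma}$. There are $\Omega(T)$ such rounds. The two expected regrets therefore sum to $\Omega(T^{1-\gamma})$, uniformly in $c$. ∎
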